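\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\ext}{ext}

\begin{document}

\title{\textbf{Broken replica mechanics with negative masses: the thermodynamic limit for all real exponents, and a breakdown of the Parisi scheme}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hamilton-Jacobi description of replica symmetry breaking the disorder is averaged in $K$ steps, with exponents $m_1,\dots,m_K$ whose increments act as masses. The usual theory takes the exponents increasing in $[0,1]$. Here they are arbitrary real numbers. For the Sherrington-Kirkpatrick (SK) model and for even mixed $p$-spin models in Gaussian fields, we prove that the thermodynamic limit always exists. It is the limit of an explicit sequence of matrix variational problems, with an error bound.
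\newline
We then show that Parisi's scalar scheme cannot replace this formula. Take the SK model with quenched couplings and one Gaussian field averaged with exponent $m$. For every $m<0$, at low enough temperature and for an open set of means and variances of the field, the pressure lies strictly above the Parisi prediction, the magnetization is not self-averaging, and the overlaps are not ultrametric. The first two conclusions hold on such an open set at every inverse temperature $\beta>\sqrt2$, if $m$ is negative enough.
\end{abstract}

\section{Introduction}

Parisi's solution of the SK model \cite{MPV} is by now a theorem. The thermodynamic limit exists \cite{GT}, the Parisi expression bounds it \cite{G} and equals it \cite{T}, and the states of generic models are ultrametric \cite{Pu}. Guerra's bound rests on a recursion in which Gaussian fields are averaged one after the other, with exponents $0\le m_1\le\dots\le m_K\le1$.

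Barra, Di Biasio and Guerra \cite{BDG} read the outcome of this recursion as the action of a mechanical system. Time is the strength of the interaction, space is spanned by the variances of the fields, and the masses are the increments $m_{a+1}-m_a$. The potential is made of overlap fluctuations, and free motion gives the solutions with broken replica symmetry (RSB). Their guiding idea is that added dimensions weaken the potential, so that free motion approaches the true thermodynamics.

For ordered exponents this idea is correct. The limiting action was computed in \cite{M,MP}, and the version in which the couplings are also averaged in steps in \cite{CM,CCMT}. Recent work reaches non-convex interactions \cite{ChM,Ho,CIM,BM,CHI} and relates the scheme to optimal transport \cite{ABLLP}. All these papers keep the exponents ordered. Talagrand \cite{Tld} treated a single exponent of any positive size, applied to the whole disorder.

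The recursion and its Hamilton-Jacobi equation, however, make sense for all real exponents. Physically, $m_a$ is the ratio between the temperature of the spins and that of the $a$-th family of slow variables. Negative values describe slow variables that work against the spins \cite{DFM,AABFR}, and they govern the lower large deviations of the pressure. When the masses have both signs, so do the remainders in \cite{GT,G}, and those arguments give neither a limit nor a bound.

We ask whether the action still has a limit, and whether that limit is still given by Parisi's scheme. The answer to the first question is yes, for all real exponents (Theorem \ref{t1}). The answer to the second is no. The scheme fails already for $K=1$ and for every $m_1<0$, at low temperature and in suitable strong fields (Theorem \ref{t2}).

Some of the tools have a history. Trees of replicas with correlated Hamiltonians were used by Huang and Sellke \cite{HS} to bound the performance of algorithms. We add interactions inside the tree, and then apply the Parisi formula for vector spins \cite{Pv,ChM}. The counterexample goes through Plefka's Gibbs potential \cite{Pl}, the free energy at prescribed local magnetizations. We exploit the difference between this potential and the TAP free energy, whose rigorous theory is in \cite{CPS} and whose lack of concavity is studied in \cite{GSS}.

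Section 2 introduces the model, and Section 3 recalls the mechanical analogy and states the results. Section 4 constructs the limit. Sections 5, 6 and 7 treat one negative exponent, first in general, then at low temperature, then for $\beta^2>2$. Section 8 contains the outlook. Auxiliary calculations are in the Appendix.

\section{The mean field spin glass with nested averages}

Let $\sigma\in\{-1,1\}^N$. We write $M(\sigma)=N^{-1}\sum_i\sigma_i$ for the magnetization, $q_{kl}=\sigma^k\cdot\sigma^l/N$ for the overlap of two replicas, $\one=(1,\dots,1)$, and $|\cdot|$ for the Euclidean norm.

Let $H_0,\dots,H_K$ be independent centered Gaussian Hamiltonians with
\[
\E H_a(\sigma^1)H_a(\sigma^2)=N\eta_a(q_{12}).
\]
Each $\eta_a$ is a polynomial with nonnegative coefficients, made of a linear term and of positive even powers. Denote by $E_a$ the average over $H_a$. Given $h\in\R$ and \emph{arbitrary real} $m_1,\dots,m_K$, define
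\begin{equation}\label{rec}
Z_K=\sum_\sigma e^{\sum_aH_a(\sigma)+h\one\cdot\sigma},\qquad
Z_{a-1}^{m_a}=E_aZ_a^{m_a},\qquad
\alpha_N=\frac1NE_0\log Z_0 .
\end{equation}
If $m_a=0$, the step is $\log Z_{a-1}=E_a\log Z_a$. The interpolating function of \cite{BDG} is the SK case
\begin{equation}\label{sk}
\eta_0(q)=tq^2/2,\qquad \eta_a(q)=x_aq\quad(a\ge1),\qquad t=\beta^2 .
\end{equation}

Let $\omega$ be the Gibbs state associated with $Z_K$, and put $f_a=Z_a^{m_a}/E_aZ_a^{m_a}$. The generalized states of \cite{G,BDG} are
\[
\tilde\omega_a(\cdot)=E_{a+1}\cdots E_K\big(f_{a+1}\cdots f_K\,\omega(\cdot)\big),\qquad
\langle\cdot\rangle_a=\E\big(f_1\cdots f_a\,\tilde\Omega_a(\cdot)\big),
\]
where $\tilde\Omega_a$ is a product of copies of $\tilde\omega_a$. They are probability measures whatever the signs of the exponents.

\section{Thermodynamics through a mechanical analogy with indefinite mass}

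Put $m_0=0$, $m_{K+1}=1$ and $w_a=m_{a+1}-m_a$. In the case (\ref{sk}), the action $S=2\alpha_N-\sum_ax_a-t/2$ satisfies
\[
\partial_tS=-\frac12\sum_{a=0}^Kw_a\langle q_{12}^2\rangle_a,\qquad
\partial_{x_a}S=-\sum_{b\ge a}w_b\langle q_{12}\rangle_b .
\]
The integration by parts in \cite{BDG} does not use the order of the exponents. In the resulting Hamilton-Jacobi equation the kinetic energy is $\frac12\sum_{a\ge1}w_a\langle q_{12}\rangle_a^2$, and the overlap variance at level $a$ enters the potential with weight $w_a/2$. We call $w_a$ the mass of level $a$.

\subsection*{The limit}

We shall trade the exponents for interactions among real replicas. Fix $n\ge2$. Split each level $a\ge1$ into $n$ consecutive sublevels with covariance $\eta_a/n$ and exponent $m_a$. Call the resulting data $(\hat\eta_j,\hat m_j)$, $1\le j\le L=nK$.

Take the regular tree of depth $2L$ with $d=n^9$ children at each node. It has $D=d^{2L}$ leaves. For two leaves, $v\wedge v'$ is the depth of their last common ancestor. For a $D\times D$ matrix $Q$ set
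\begin{align*}
\Xi(Q)&=\sum_{v,v'}\Big[\eta_0(Q_{vv'})+\sum_{j:\,2j-1\le v\wedge v'}\hat\eta_j(Q_{vv'})\Big],\\
W(Q)&=\frac12\sum_{v,v'}\ \sum_{j:\,2j-1\le v\wedge v'}\frac{\hat m_j}{d^{2L-2j+1}}\,\hat\eta_j(Q_{vv'}).
\end{align*}
The exponents appear only in $W$, and linearly.

Consider a symmetric matrix $\Lambda$, numbers $0=\zeta_0<\dots<\zeta_{k+1}=1$, and symmetric matrices $0\preceq P_0\preceq\dots\preceq P_k$, with $k$ arbitrary. Let $z_0,\dots,z_k$ be independent centered Gaussian vectors such that $z_0+\dots+z_l$ has covariance $\nabla\Xi(P_l)$. Starting from
\[
X_k=\log\sum_{\tau\in\{-1,1\}^D}\exp\Big(\tau\cdot\big(h\one+\textstyle\sum_lz_l\big)+\tau\cdot\big(\Lambda-\frac12\nabla\Xi(P_k)\big)\tau\Big),
\]
define $X_{l-1}=\zeta_l^{-1}\log\E_{z_l}e^{\zeta_lX_l}$ for $l\ge1$. With $\cdot$ also denoting the entrywise scalar product of matrices, put
\begin{align}
\mathcal P(\Lambda,\zeta,P)&=\E X_0+\frac12\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\big(P_l\cdot\nabla\Xi(P_l)-\Xi(P_l)\big),\nonumber\\
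\mathcal A_n&=\frac1D\,\sup_{Q=Q^T}\ \inf_{\Lambda,\zeta,P}\Big\{\mathcal P(\Lambda,\zeta,P)-\Lambda\cdot Q+\frac12\Xi(Q)+W(Q)\Big\}.\label{An}
\end{align}

\begin{theorem}\label{t1}
For every model of Section 2 and all $m_1,\dots,m_K\in\R$, the limit $\alpha=\lim_N\alpha_N$ exists, and
\[
|\alpha-\mathcal A_n|\le C/n\qquad(n\ge2).
\]
The constant $C$ depends only on $K$, $\max_a|m_a|$ and $\sum_a\eta_a(1)$.
\end{theorem}

\subsection*{The Parisi scheme}

Now take (\ref{sk}) with $K=1$, $x_1=x$, $m_1=m$, so that
\begin{equation}\label{one}
\alpha_N=\frac1{Nm}\,E_0\log E_1Z_1^m .
\end{equation}
The couplings are quenched, and the field has mean $h$ and variance $x$. The masses are $w_0=m$ and $w_1=1-m$.

A Parisi trial solution assigns finitely supported overlap distributions $\mu_0,\mu_1$ on $[0,1]$ to the two masses. Its order parameter is
\[
\zeta(r)=m\,\mu_0\{q:tq\le r\}+(1-m)\,\mu_1\{q:x+tq\le r\},\qquad 0\le r\le x+t .
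\]
Let $\Phi(r,b)$ solve $\partial_r\Phi+\frac12\big(\partial_b^2\Phi+\zeta(\partial_b\Phi)^2\big)=0$ with $\Phi(x+t,b)=\log2\cosh b$, by the usual Cole-Hopf recursion. The trial pressure is
\begin{equation}\label{trial}
\alpha_P(\mu_0,\mu_1)=\Phi(0,h)-\frac t4+\frac t4\Big[m\int q^2d\mu_0+(1-m)\int q^2d\mu_1\Big].
\end{equation}
Point masses give the 1-RSB free motion of \cite{BDG}, and further atoms give further steps of RSB. For $0\le m\le1$ one has $\alpha=\inf_{\mu_0,\mu_1}\alpha_P$ \cite{M,MP}.

For $m<0$ the mass $w_1$ is still positive, so one minimizes over $\mu_1$. There is a choice in the treatment of $\mu_0$ and in the order of the two operations. The largest outcome is $\inf_{\mu_1}\sup_{\mu_0}\alpha_P$, and even this is too small.

\begin{theorem}\label{t2}
Consider the model (\ref{one}). For every $m<0$ there is $t_0(m)$ such that, for each $t>t_0(m)$, the following holds on a nonempty open set of $(x,h)\in(0,\infty)^2$.
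\begin{enumerate}
\item[(i)] The Parisi scheme fails: $\displaystyle\alpha>\inf_{\mu_1}\sup_{\mu_0}\alpha_P(\mu_0,\mu_1)$.
\item[(ii)] The magnetization, and the overlap at the negative mass, keep fluctuating:
\[
\liminf_N\E\Var_{\tilde\omega_0}(M)>0,\qquad
\liminf_N\big(\langle q_{12}^2\rangle_0-\langle q_{12}\rangle_0^2\big)>0 .
\]
\item[(iii)] Ultrametricity fails: for some $\delta>0$,
\[
\liminf_N\big\langle 1\{q_{23}<\min(q_{12},q_{13})-\delta\}\big\rangle_0>0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t3}
For every $t>2$ there is $m_*(t)<0$ such that, for each $m<m_*(t)$, statements (i) and (ii) hold on a nonempty open set of $(x,h)\in(0,\infty)^2$.
\end{theorem}

\section{Arbitrary $K$, the thermodynamic limit}

Place a replica $\sigma^v$ at every leaf of the tree. All replicas feel $H_0$ and $h$. Every node of depth $2j-1$ carries an independent Gaussian Hamiltonian with covariance $N\hat\eta_j$, felt by all the replicas below it. The sum $\mathcal H$ of all the Gaussian terms has covariance $N\Xi$. With $Q_{vv'}=\sigma^v\cdot\sigma^{v'}/N$, define the ordinary quenched pressure
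\begin{equation}\label{tree}
\mathcal A_{N,n}=\frac1{ND}\,\E\log\sum_{(\sigma^v)}\exp\Big(\mathcal H+h\sum_v\one\cdot\sigma^v+NW(Q)\Big).
\end{equation}

\begin{proposition}\label{ptree}
For all $N$ and $n$ one has $|\alpha_N-\mathcal A_{N,n}|\le C/n$, with $C$ as in Theorem \ref{t1}.
\end{proposition}

\begin{proof}
\emph{Step 1: exponents become shifts.} Splitting the levels does not change $\alpha_N$. Write the Hamiltonian of sublevel $j$ as $g_j\cdot\Psi_j(\sigma)$, with $g_j$ a standard Gaussian vector, and do the same for $H_0$. Put $\Psi=(\Psi_0,\dots,\Psi_L)$ and
\[
F_*(\gamma)=\log\sum_\sigma\exp\big(\gamma\cdot\Psi(\sigma)+h\one\cdot\sigma\big).
\]
We use three operators, acting on the $j$-th component of $\gamma$:
\begin{gather*}
\mathsf E_jF(\gamma)=\E F(\gamma+g_j),\qquad
\mathsf T_jF=\hat m_j^{-1}\log\mathsf E_je^{\hat m_jF},\\
\mathsf U_jF(\gamma)=\ext_u\Big\{F(\gamma+u)-\frac{|u|^2}{2\hat m_j}\Big\}.
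\end{gather*}
Here $\ext$ is $\sup$ if $\hat m_j>0$ and $\inf$ if $\hat m_j<0$. If $\hat m_j=0$, then $\mathsf T_j=\mathsf E_j$ and $\mathsf U_j$ is the identity. Thus $N\alpha_N=\mathsf E_0\mathsf T_1\cdots\mathsf T_LF_*(0)$.

All these operators are monotone. Moreover $\mathsf E_j$ and $\mathsf U_j$ preserve the class of convex functions with subgradients in $\conv\{\Psi(\sigma)\}$. Such functions are $C\sqrt N$-Lipschitz, and for them the extremum in $\mathsf U_j$ is attained in $\mathcal K_j=\hat m_j\conv\{\Psi_j(\sigma)\}$.

For $\hat m_j>0$ we have
\[
\mathsf U_j\mathsf E_jF\le\mathsf T_jF\le\mathsf E_j\mathsf U_jF .
\]
The first inequality is a Gaussian shift followed by Jensen's inequality. The second is the dual form of Talagrand's transport inequality \cite{Ttr}, namely $\log\E e^{f(g)}\le\E\sup_u\{f(g+u)-|u|^2/2\}$ for Lipschitz $f$. Applying both to $-F$ shows that they are reversed for $\hat m_j<0$. Hence $N\alpha_N$ lies between two numbers of the form
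\begin{equation}\label{word}
\mathsf E_0\mathsf O_1\cdots\mathsf O_LF_*(0),\qquad
\mathsf O_j\in\{\mathsf U_j\mathsf E_j,\ \mathsf E_j\mathsf U_j\}.
\end{equation}

\emph{Step 2: a tree for each choice.} Fix one choice in (\ref{word}). Put $i(j)=2j-2$ if $\mathsf O_j=\mathsf U_j\mathsf E_j$, and $i(j)=2j-1$ otherwise. For a node $w$, let $D_w$ be the number of leaves below it, and let $\bar\Psi_j(w)$ be the average of $\Psi_j(\sigma^v)$ over these leaves. Give each node of depth $i(j)$ the interaction
\begin{equation}\label{int}
\tfrac12\,\hat m_jD_w|\bar\Psi_j(w)|^2 .
\end{equation}
Each node has at most one interaction. If $i(j)=2j-1$ for all $j$, their sum is $NW(Q)$.

For any other choice the sum differs from $NW(Q)$ by at most $CND/n$, in every configuration. Indeed, if $j$ belongs to level $a$, the mean of $|\bar\Psi_j(w)|^2$ over the nodes of depth $i$ is a number $e_{a,i}\in[0,N\eta_a(1)/n]$ that does not otherwise depend on $j$. It increases with $i$ by Jensen's inequality. So the sum of $e_{a,2j-1}-e_{a,2j-2}$ over the sublevels of $a$ is at most $N\eta_a(1)/n$.

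\emph{Step 3: linearization at one node.} Let $Y_w(\gamma)$ be $D_w^{-1}$ times the log-partition function of the replicas below $w$, with the following terms: $\gamma\cdot\Psi(\sigma^v)+h\one\cdot\sigma^v$ for each replica, the noise strictly below $w$, and the interactions at and below $w$. Let $g_c$ be the noise of a child $c$ of $w$, equal to zero at even depth. Put
\[
\bar Y_w(\gamma)=\frac1d\sum_cY_c(\gamma+g_c).
\]
If $w$ has no interaction, then $Y_w=\bar Y_w$. If it has the interaction (\ref{int}), we claim that for every integer $k\ge1$
\begin{equation}\label{lin}
|Y_w-\mathsf U_j\bar Y_w|\le CN(1/k+k/d).
\end{equation}
Dropping indices, use
\[
\frac{\hat m}2|\bar\Psi|^2=u\cdot\bar\Psi-\frac{|u|^2}{2\hat m}+\frac{\hat m}2\Big|\bar\Psi-\frac u{\hat m}\Big|^2 .
\]

If $\hat m>0$, this gives $Y_w\ge\mathsf U_j\bar Y_w$. For the converse, every point of $\conv\{\Psi_j(\sigma)\}$ is within squared distance $N\hat\eta_j(1)/k$ of an average of $k$ points $\Psi_j(\sigma)$, as one sees by sampling them independently (Maurey's argument \cite{Pi}). There are at most $2^{kN}$ such averages. Summing over them as values of $u/\hat m$, and using $D_w\ge d$, gives (\ref{lin}).

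If $\hat m<0$, the identity gives $Y_w\le\mathsf U_j\bar Y_w$. Take the minimizing $u$. In the linearized Gibbs measure the $d$ subtrees are independent, and by stationarity $\bar\Psi$ has mean $u/\hat m$. So the mean of $|\bar\Psi-u/\hat m|^2$ is at most $CN/d$, and Jensen's inequality gives (\ref{lin}).

\emph{Step 4: empirical averages become expectations.} Define deterministic functions $F_i$ backwards from $F_{2L}=F_*$. To get $F_i$, average $F_{i+1}$ over the noise of depth $i+1$, and then apply $\mathsf U_j$ if $i=i(j)$. Then (\ref{word}) equals $\mathsf E_0F_0(0)$. For $w$ of depth $i$ put
\[
\mathcal U_i=\sum_{j:\,i(j)<i}\mathcal K_j,\qquad
\Delta_i=\sup_\gamma\ \E\sup_{u\in\mathcal U_i}|Y_w(\gamma+u)-F_i(\gamma+u)| .
\]
Clearly $\Delta_{2L}=0$. By Step 3, $\Delta_i-\Delta_{i+1}$ is at most $CN(1/k+k/d)$ plus
\[
\sup_\gamma\ \E\sup_{u\in\mathcal U_{i+1}}\Big|\frac1d\sum_cF_{i+1}(\gamma+u+g_c)-\E F_{i+1}(\gamma+u+g_c)\Big| .
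\]
The set $\mathcal U_{i+1}$ has a net of radius $C\sqrt{N/k}$ with at most $2^{kLN}$ points. For fixed $u$, the empirical average is a $C\sqrt{N/d}$-Lipschitz function of $(g_c)$. By Gaussian concentration the last display is at most $CN\big(k^{-1/2}+(kL/d)^{1/2}\big)$.

With $k=n^4$ and $d=n^9$, each generation costs $CN/n^2$, so $\Delta_0\le CN/n$. Together with Step 2, every number (\ref{word}) is within $CN/n$ of $N\mathcal A_{N,n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The function $\Xi$ is a convex polynomial. The Parisi formula for convex vector spin models \cite[Proposition 8.1]{ChM}, which extends \cite{Pv}, states that for every symmetric $\Lambda$
\begin{multline}\label{vec}
\lim_N\frac1N\,\E\log\sum_{(\sigma^v)}\exp\Big(\mathcal H-\frac N2\Xi(Q)+N\Lambda\cdot Q+h\sum_v\one\cdot\sigma^v\Big)\\
=\inf_{\zeta,P}\mathcal P(\Lambda,\zeta,P).
\end{multline}
Here the terms in $h$ and $\Lambda$ belong to the single-site measure. In Appendix A we deduce that $\mathcal A_{N,n}\to\mathcal A_n$. By Proposition \ref{ptree}, all limit points of $\alpha_N$ lie within $C/n$ of $\mathcal A_n$, for every $n$. Hence they coincide.
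\end{proof}

\section{$K=1$, negative exponent and the Gibbs potential}

From now on we study (\ref{one}). Write $H_0=\sqrt t\,H$, with $H(\sigma)=\frac12\sigma\cdot J\sigma$ extended to $\R^N$. The matrix $J$ is symmetric Gaussian, with variance $1/N$ off the diagonal and $2/N$ on it. We parametrize
\[
m=-s<0,\qquad h=sxy,\qquad 0<y<1,
\]
and we shall take $x$ large. All estimates are locally uniform in $y$. Constants in terms $O(x^{-1})$ and $O(x^{-1/2})$ may depend on all parameters except $x$, $N$ and $\mu_0$.

For a probability $\nu$ on $\{-1,1\}^N$ let $\cE(\nu)=\sqrt t\,\nu(H)+\Ent(\nu)$, where $\Ent$ is the Shannon entropy. The Gibbs potential at uniform local magnetization $y$ is
\[
\Gamma_N=\max\{\cE(\nu):\ \nu(\sigma)=y\one\}.
\]
Let $\cS(y)$ be the entropy of one spin with mean $y$. For $0<z\le1$ put
\begin{gather*}
B(y,z)=\frac{\cS(y)}z+\frac{zt}4(1-y^2)^2,\qquad
c=\frac{sxy^2}2+\frac{\log(2\pi x)}{2s},\\
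R=\frac{C_0}s\Big(1+|\log s|+\log(1+t)+\log\frac1{1-y}\Big),
\end{gather*}
where $C_0$ is a large absolute constant. The error $R$ is $o(\sqrt t)$ as $t\to\infty$ at fixed $s$, and it vanishes as $s\to\infty$ at fixed $t$. Note that $B(y,1)$ is the TAP expression.

We first bound the trial pressures.

\begin{lemma}\label{ltrial}
Let $\mu_1=\big[(s+z)\delta_{y^2}+(1-z)\delta_1\big]/(1+s)$. For $x\ge2t$ and every $\mu_0$,
\[
\alpha_P(\mu_0,\mu_1)\le c+B(y,z)+R+O(x^{-1}).
\]
\end{lemma}

\begin{proof}
On $[x+ty^2,x+t)$ we have $\zeta=z$. Since $(2\cosh b)^z\le2\cosh zb$,
\[
\Phi(x+ty^2,b)\le\phi(b)+\frac{zt}2(1-y^2),\qquad \phi(b)=\frac1z\log2\cosh zb .
\]
We have $\phi''\le1$, and $\phi(b_0)-yb_0=\cS(y)/z$ at $b_0=z^{-1}\artanh y$.

On $[t,x+ty^2)$, an interval of length $\ell=x+ty^2-t$, we have $\zeta=-s$. The Gibbs variational inequality with trial law $\mathcal N(b_0,1/s)$ gives
\[
\Phi(t,b)\le\phi(b_0)+\frac{zt}2(1-y^2)+\frac{\log(s\ell)}{2s}+\frac{(b-b_0)^2+1/s}{2s\ell}.
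\]

On $[0,t)$ we have $\zeta\le0$, and $\int_0^t\zeta=-st(1-\bar q)$, where $\bar q$ is the mean of $\mu_0$. Let $b(r)$ be a Brownian motion started at $h$ with drift $y\zeta(r)$. By It\^o's formula,
\[
\frac d{dr}\E\Phi(r,b(r))=\frac\zeta2\,\E\big[y^2-(\partial_b\Phi-y)^2\big]\ge\frac{\zeta y^2}2 .
\]
The variable $b(t)$ has variance $t$ and mean $sy\big(\ell+t(\bar q-y^2)\big)$. Therefore
\[
\Phi(0,h)\le\frac{\cS(y)}z+\frac{zt}2(1-y^2)+\frac{sxy^2}2+\frac{sty^2}2(\bar q-y^2)+\frac{\log(sx)}{2s}+O(x^{-1}).
\]
Adding the other terms of (\ref{trial}), we find
\[
\alpha_P\le c+B(y,z)-\frac{st}4\int(q-y^2)^2d\mu_0+\frac1{2s}\log\frac s{2\pi}+O(x^{-1}).\qedhere
\]
\end{proof}

The true pressure is instead controlled by $\Gamma_N$, and $\tilde\omega_0$ nearly solves the problem that defines it. Put $H^*=\max_\sigma|H(\sigma)|$, so that $\E H^*\le CN$.

\begin{lemma}\label{ltrue}
For $x\ge1$,
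\begin{gather}
\frac1N\E\Gamma_N-R\ \le\ \alpha_N-c\ \le\ \frac1N\E\,\cE(\tilde\omega_0)+R,\label{sand}\\
|\tilde\omega_0(\sigma)-y\one|^2\le\frac{N+sN\log2+2s\sqrt t\,H^*}{s^2x}.\label{mean}
\end{gather}
\end{lemma}

\begin{proof}
Let $b\in\R^N$ be the total field, $\omega_b$ its Gibbs state, and
\[
G(b)=\log\sum_\sigma e^{\sqrt tH(\sigma)+b\cdot(\sigma-y\one)},\qquad
V(b)=\frac{|b|^2}{2x}+sG(b).
\]
Expanding the Gaussian density of $b$ gives
\begin{equation}\label{intb}
\log Z_0=Nc-\frac1s\log\int e^{-V(b)}db .
\end{equation}
Also $\tilde\omega_0=\int\omega_b\,\rho(db)$, where $\rho$ is the probability with density proportional to $e^{-V}$.

The Gibbs principle gives $G\ge\Gamma_N$. Keeping only $\sigma=\operatorname{sign}b$ gives $G(b)\ge(1-y)\sum_i|b_i|-\sqrt tH^*$. Combine these bounds with weights $1-\lambda$ and $\lambda$, and integrate:
\[
\alpha_N-c\ge\frac1N\E\Gamma_N-C\lambda(1+\sqrt t)-\frac1s\log\frac2{s\lambda(1-y)}.
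\]
The choice $\lambda=1/(1+s+s\sqrt t)$ proves the left side of (\ref{sand}).

Next, $\nabla G=\omega_b(\sigma)-y\one$ and $G=\cE(\omega_b)+b\cdot\nabla G$. Integration by parts gives
\begin{equation}\label{ibp}
\rho(\nabla V)=0,\quad \rho(b\cdot\nabla V)=N,\quad \rho(|\nabla V|^2)=\rho(\Delta V)\le N(s+1).
\end{equation}
By the second identity and the concavity of entropy, $\rho(V)\le s\,\cE(\tilde\omega_0)+N$. By the third and Stam's inequality \cite{St}, the differential entropy of $\rho$ is at least $\frac N2\log\frac{2\pi e}{s+1}$. Since $-\log\int e^{-V}$ is $\rho(V)$ minus this entropy, the right side of (\ref{sand}) follows from (\ref{intb}).

Finally, by convexity, $b\cdot\nabla G\ge G(b)-G(0)\ge-N\log2-2\sqrt tH^*$. So the second identity in (\ref{ibp}) bounds $\rho(|b|^2)/x$ by the numerator in (\ref{mean}). The first identity reads $\tilde\omega_0(\sigma)-y\one=-\rho(b)/(sx)$, and (\ref{mean}) follows.
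\end{proof}

\begin{proposition}\label{crit}
Suppose that, for some $y\in(0,1)$ and $z\in(0,1]$,
\begin{equation}\label{gap}
\liminf_N\frac1N\E\Gamma_N>B(y,z)+2R .
\end{equation}
Then (i) and (ii) of Theorem \ref{t2} hold for all large $x$ and all $h/(sx)$ in a neighborhood of $y$.
\end{proposition}

\begin{proof}
The functions $\E\Gamma_N/N$ are concave in $y$ and uniformly bounded, so (\ref{gap}) persists near $y$. Statement (i) follows from Lemmas \ref{ltrial} and \ref{ltrue}.

For (ii), write $H(\sigma)=H(\sigma-y\one)+yJ\one\cdot(\sigma-y\one)+y^2H(\one)$. By (\ref{mean}), the last two terms contribute $O(x^{-1/2})N$ to $\E\,\cE(\tilde\omega_0)$.

Let $Z^{(M)}$ be the sum of $e^{\sqrt tH(\sigma-y\one)}$ over the configurations with magnetization $M$. By subadditivity of the $z$-th power,
\[
\E\big(Z^{(M)}\big)^z\le e^{zN\psi(M)},\qquad
\psi(M)=\frac{\cS(M)}z+\frac{zt}4(1-2My+y^2)^2 .
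\]
Hence $\E\max_M[\log Z^{(M)}-N\psi(M)]\le z^{-1}\log(N+1)$. Condition $\tilde\omega_0$ on $M$ and apply the Gibbs principle to each of the $N+1$ conditional laws. This gives
\[
\frac1N\E\,\cE(\tilde\omega_0)\le\E\,\tilde\omega_0(\psi(M))+O(x^{-1/2})+o(1).
\]
Since $\cS$ is concave, $\psi(M)\le B(y,z)+\psi'(y)(M-y)+zty^2(M-y)^2$. Using (\ref{sand}) and (\ref{mean}),
\[
zty^2\,\E\Var_{\tilde\omega_0}(M)\ge\frac1N\E\Gamma_N-B(y,z)-2R-O(x^{-1/2})-o(1).
\]
This proves the first claim in (ii). For the second, condition on $J$ and on the first replica:
\[
\langle q_{12}^2\rangle_0-\langle q_{12}\rangle_0^2\ge\E\Var_{\tilde\omega_0}\Big(\frac{\sigma\cdot\tilde\omega_0(\sigma)}N\Big)\ge y^2\,\E\Var_{\tilde\omega_0}(M)-O(x^{-1/2}).\qedhere
\]
\end{proof}

We shall also need to correct a mean that is slightly wrong. Suppose $\nu(\sigma)=y\one+e$ with $|e|\le\delta\sqrt N$. At each site flip the spin, if it has the sign of $e_i$, with the probability that makes its mean $y$. Site $i$ changes with probability $|e_i|/2$. So the new measure $\nu'$ has mean $y\one$, and
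\begin{equation}\label{repair}
|\nu'(H)-\nu(H)|\le2\|J\|N\sqrt\delta,\qquad |\Ent(\nu')-\Ent(\nu)|\le N\,o_\delta(1).
\end{equation}
The second bound holds because the set of changed sites has entropy $N\,o_\delta(1)$.

\section{$K=1$, low temperature and the loss of ultrametricity}

Put $y=1-2\varepsilon$, with $\varepsilon$ small. We describe $\sigma$ by the set $A=\{i:\sigma_i=-1\}$ and its density $p=|A|/N$. Then
\begin{equation}\label{flip}
H(\sigma)=H(\one)-2J\one\cdot1_A+4H(1_A).
\end{equation}
Let $\Gamma_N^0=\max\{\nu(H):\nu(\sigma)=y\one\}$, so that $\Gamma_N\ge\sqrt t\,\Gamma_N^0$. In this section $C$ denotes absolute constants. The next lemma is proved in Appendix B.

\begin{lemma}\label{lJ}
Fix $\delta>0$. There are $f_\delta\in(0,1)$, $c_\delta>0$, and events $\mathcal G_N$ with probability tending to one, on which:
\begin{enumerate}
\item[(a)] $\|J\|\le3$, $\max_{ij}|J_{ij}|=o(1)$, $H(\one)=o(N)$, and $\max_\sigma H(\sigma)\le0.8N$.
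\item[(b)] $|H(1_A)|\le CNp^{5/4}+o(N)$, uniformly in $A$.
\item[(c)] $\Gamma_N^0\ge0.809\cdot2\varepsilon N-o(N)$ for all $\varepsilon\le1/4$.
\item[(d)] Every set $U$ of at least $\delta N$ sites carries a law $\nu_U$ on subsets $A\subset U$ with $\nu_U(1_A)=f_\delta1_U$ and $4\nu_U(H(1_A))\ge c_\delta N$.
\end{enumerate}
\end{lemma}

The difference between $0.809$ and $0.8$ is what excludes ultrametric states.

\begin{proposition}\label{pum}
There are $\delta,\varepsilon_0,\kappa>0$ with the following property. Let $\varepsilon<\varepsilon_0$, let $N$ be large, and assume $\mathcal G_N$. If
\begin{equation}\label{um}
|\nu(\sigma)-y\one|\le\varepsilon^4\sqrt N,\qquad
\nu^{\otimes3}\{q_{23}<\min(q_{12},q_{13})-\varepsilon^4\}\le\varepsilon^4,
\end{equation}
then $\nu(H)\le\Gamma_N^0-\kappa\varepsilon N$.
\end{proposition}

\begin{proof}
We choose small constants in the order $\delta$, $u$, $\varepsilon_0$. Call $\sigma$ \emph{far} if $p>u$. Put
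\[
T=\nu(\text{far}),\qquad \iota=\nu(1_A;\text{far})\in\R^N,\qquad \mathcal W=4\nu(H(1_A);\text{far}).
\]
By (\ref{um}), $\nu(1_A)$ is within $\varepsilon^4\sqrt N/2$ of $\varepsilon\one$. For any measure with this property, (\ref{flip}) and (a) show that the means of $H(\sigma)$ and $4H(1_A)$ differ by at most $C\varepsilon^4N$. So (b) gives
\begin{equation}\label{near}
\nu(H)\le\mathcal W+Cu^{1/4}\varepsilon N .
\end{equation}
Also $\iota\le\nu(1_A)$ coordinatewise, so $|(\iota-\varepsilon\one)_+|\le\varepsilon^4\sqrt N/2$.

\emph{Step 1: ultrametricity limits the far mass.} We claim that
\begin{equation}\label{mass}
T\le2\varepsilon(1+C\varepsilon/u).
\end{equation}
Put $d_{kl}=(1-q_{kl})/2$. Then $d_{1l}\le p_1+p_l$ and $d_{23}=p_2+p_3-2|A_2\cap A_3|/N$. Outside the exceptional event in (\ref{um}) we have $d_{23}\le\max(d_{12},d_{13})+\varepsilon^4$. If moreover $p_1\le3\varepsilon$ and $u<p_2\le p_3$, it follows that
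\begin{equation}\label{cap}
\frac{|A_2\cap A_3|}{|A_2|}\ge\frac12-\frac{2\varepsilon}u .
\end{equation}
By Markov's inequality $\nu\{p\le3\varepsilon\}\ge1/2$. So the pairs with $u<p_2\le p_3$ that violate (\ref{cap}) have measure at most $2\varepsilon^4$.

On the other hand, for any far $\sigma^2$, the average over $\sigma^3$ of the left side of (\ref{cap}) is
\[
\frac{1_{A_2}\cdot\nu(1_A)}{|A_2|}\le\varepsilon+\frac{\varepsilon^4}{\sqrt u}.
\]
We may assume $T>\varepsilon^2$. The far configurations $\sigma^2$ with $\nu\{u<p<p_2\}\le\varepsilon^2$ have mass at least $\varepsilon^2$, and for each of them $\nu\{p\ge p_2\}\ge T-\varepsilon^2$. Averaging over these $\sigma^2$ gives
\[
\Big(\frac12-\frac{2\varepsilon}u\Big)(T-\varepsilon^2)-2\varepsilon^2\le\varepsilon+\frac{\varepsilon^4}{\sqrt u},
\]
which proves (\ref{mass}).

Now let $U=\{i:\iota_i\le(1-\delta)\varepsilon\}$.

\emph{Step 2: the case $|U|<\delta N$.} Here $|\iota-\varepsilon\one|\le C\sqrt\delta\,\varepsilon\sqrt N$. By (\ref{flip}) and (a),
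\[
\mathcal W=\nu\big(H-H(\one);\text{far}\big)+2J\one\cdot\iota\le0.8\,TN+C\sqrt\delta\,\varepsilon N .
\]
With (\ref{near}) and (\ref{mass}), this gives
\[
\nu(H)\le2\varepsilon N\big(0.8+C\sqrt\delta+Cu^{1/4}+C\varepsilon/u\big)\le0.805\cdot2\varepsilon N .
\]
The conclusion follows from (c).

\emph{Step 3: the case $|U|\ge\delta N$.} We build a better measure from three parts. Keep the far part of $\nu$. Add $\nu_U$ with weight $\lambda=\delta\varepsilon/f_\delta$. Give the remaining weight $1-T-\lambda\ge1/2$ to the product measure in which $i\in A$ with probability
\[
\frac{(\varepsilon-\iota_i-\delta\varepsilon1_U(i))_+}{1-T-\lambda}\le2\varepsilon .
\]
Under this product measure, $H(1_A)$ has mean $O(\varepsilon^2N)$ by (a). Under the whole mixture, $1_A$ has mean $\varepsilon\one+(\iota-\varepsilon\one)_+$. So (d), (\ref{repair}) and (\ref{near}) give
\[
\Gamma_N^0\ge\mathcal W+\lambda c_\delta N-C\varepsilon^2N\ge\nu(H)+\varepsilon N\Big(\frac{\delta c_\delta}{f_\delta}-Cu^{1/4}-C\varepsilon\Big).
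\]
For small $u$ and $\varepsilon_0$, the bracket is at least $\delta c_\delta/(2f_\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $s>0$. Let $\varepsilon$ range over a compact interval in $(0,\varepsilon_0)$ on which $\cS(y)\le1/16$. For large $t$ the number $z=2\sqrt{\cS(y)/t}\,/(1-y^2)$ is at most one, and
\[
B(y,z)=(1-y^2)\sqrt{t\cS(y)}\le\varepsilon\sqrt t .
\]
By (c), $\liminf_N\E\Gamma_N/N\ge1.6\,\varepsilon\sqrt t$. Here and below the complement of $\mathcal G_N$ contributes $o(1)$, because $H^*/N$ is bounded in $L^2$. Since $R=o(\sqrt t)$, condition (\ref{gap}) holds for large $t$. This proves (i) and (ii).

For (iii), (\ref{sand}) gives, for large $t$,
\[
\frac1N\E\big[\Gamma_N^0-\tilde\omega_0(H)\big]\le\frac{2R+\log2}{\sqrt t}\le\frac{\kappa\varepsilon}4 .
\]
Now take $x$ large. On $\mathcal G_N$, (\ref{mean}) shows that $\tilde\omega_0$ satisfies the first condition in (\ref{um}), and (\ref{repair}) gives $\Gamma_N^0-\tilde\omega_0(H)\ge-\kappa\varepsilon N/4$. By Proposition \ref{pum}, the second condition in (\ref{um}) can then hold for $\tilde\omega_0$ with probability at most $1/2+o(1)$. Hence
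\[
\liminf_N\big\langle1\{q_{23}<\min(q_{12},q_{13})-\varepsilon^4\}\big\rangle_0\ge\varepsilon^4/2 .
\]
The pairs $(x,h)=(x,sxy)$ obtained in this way contain an open set.
\end{proof}

\section{$K=1$, Plefka's second condition and the range $t>2$}

Let $t>2$ and put $k(y)=y/\artanh y$, so that $k(y)\ge1-y^2$. We can choose $y$ with
\begin{equation}\label{window}
t(1-y^2)\,k(y)<1<2ty^2(1-y^2).
\end{equation}
Indeed, the right inequality becomes an equality at some $y_0>1/\sqrt2$. At $y_0$ the left member equals $1/(2y_0\artanh y_0)<1$. So any $y$ slightly below $y_0$ will do.

The right inequality violates the second of Plefka's two conditions \cite{Pl}. The left one allows a second moment computation near $y\one$.

Let $e_0=\one/\sqrt N$, and let $e_{j+1}$ be the normalized component of $Je_j$ orthogonal to $e_0,\dots,e_j$. Fix an integer $l$, and let $\mathcal F$ be generated by $Je_0,\dots,Je_l$. We use the standard facts on this tridiagonalization \cite{Tr}. In probability, $e_i\cdot Je_j$ tends to $1$ if $|i-j|=1$ and to $0$ otherwise. Given $\mathcal F$, the compression of $J$ to $\{e_0,\dots,e_l\}^\perp$ is distributed as that of an independent copy of $J$. The next lemma is proved in Appendix C.

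\begin{lemma}\label{ltap}
Under (\ref{window}) there is $\delta_0>0$ with the following property. If $\mathbf y\in\R^N$ is $\mathcal F$-measurable and $\max_i|y_i-y|\le\delta_0$, then there are random measures $\nu$ such that, in probability, $|\nu(\sigma)-\mathbf y|=o(\sqrt N)$ and
\[
\cE(\nu)\ge\sqrt t\,H(\mathbf y)+\sum_i\cS(y_i)+\frac{Nt}4\Big(1-\frac{|\mathbf y|^2}N\Big)^2-o(N).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $v$ be $\mathcal F$-measurable with uniformly bounded entries. Apply the lemma to $\mathbf y=y\one\pm\delta v$, mix the two measures with equal weights, and correct the mean by (\ref{repair}). Since $\cE$ is concave, expansion in $\delta$ gives
\begin{equation}\label{exp}
\frac{\Gamma_N}N\ge B(y,1)+\delta^2\mathcal Q(v)-O(\delta^4)-o(1).
\end{equation}
Here, with $a=t(1-y^2)^2$,
\[
\mathcal Q(v)=\frac{\sqrt t\,H(v)}N-\frac{1+a}{2(1-y^2)}\,\frac{|v|^2}N+ty^2\Big(\frac{\one\cdot v}N\Big)^2 .
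\]
By (\ref{window}), $a<1$. For $v^*=\sqrt N\sum_{j=0}^la^{j/2}e_j$, in probability,
\begin{align*}
\mathcal Q(v^*)&\to\frac1{1-y^2}\Big(\sum_{j=1}^la^j-\frac{1+a}2\sum_{j=0}^la^j\Big)+ty^2\\
&=ty^2-\frac{1+a^{l+1}}{2(1-y^2)} .
\end{align*}
By (\ref{window}) again, this is positive for large $l$.

The vector $v^*-\one$ has deterministic norm of order $\sqrt N$ and, by rotation invariance, uniform direction in $\one^\perp$. So truncating the entries of $v^*$ at a large constant changes $v^*/\sqrt N$, and hence $\mathcal Q$, arbitrarily little. Use this truncation as $v$ in (\ref{exp}), with $\delta$ small. We get
\[
\liminf_N\frac1N\E\Gamma_N>B(y,1).
\]
Neither side depends on $s$, and $R\to0$ as $s\to\infty$. So Proposition \ref{crit} applies for all large $s$.
\end{proof}

\section{Outlooks and conclusions}

The broken replica action has a thermodynamic limit whatever the signs of its masses. An indefinite problem in $K$ dimensions is approximated, uniformly in $N$, by ordinary quenched problems whose order parameters are matrices. With a negative exponent, the scalar RSB scheme can fail at any depth. The overlap then keeps fluctuating at the negative mass, and at low temperature the state can be non-ultrametric.

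The proofs suggest a picture, which we have not established in detail. The slow fields tune themselves to a point where phases with different magnetizations coexist, and they stay there over an open range of parameters. In replica language the replicas would split into inequivalent groups, as in the vector breaking of Dotsenko and M\'ezard \cite{DM}.

Three limitations should be kept in mind. Formula (\ref{An}) is a sequence of problems of growing dimension, and we do not know the simplest ansatz that solves it for negative exponents. The value $t=2$ is not claimed to be the threshold of the new phase. Finally, Theorems \ref{t2} and \ref{t3} use quenched couplings and large $x$ and $h$. They say nothing about negative moments taken over the whole disorder.

\section*{Appendix: Auxiliary calculations}

\subsection*{A. The limit of the tree model}

The argument is a standard one, see also \cite{Ch}. Call $\mathcal P(\Lambda)$ the right side of (\ref{vec}). It is convex, being a limit of convex functions.

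Differentiate the recursion for $X_l$ along a direction $\Lambda'$, and put $C'=\max_\tau(\tau\cdot\Lambda'\tau)^2$. Then $X_k''+(X_k')^2\le C'$. With $\tilde\E$ the tilted average over $z_l$, we have $X_{l-1}'=\tilde\E X_l'$ and
\[
X_{l-1}''=\tilde\E X_l''+\zeta_l\big(\tilde\E(X_l')^2-(\tilde\E X_l')^2\big).
\]
Since $\zeta_l\le1$, the bound $X_l''+(X_l')^2\le C'$ propagates to $l=0$. So $\mathcal P(\Lambda)$ is an infimum of uniformly semiconcave functions. Being convex and semiconcave, it is differentiable.

By Gaussian concentration and convexity, (\ref{vec}) holds almost surely without the expectation, for all $\Lambda$ at once. The G\"artner-Ellis theorem and Varadhan's lemma \cite{DZ} apply to the bounded matrix $Q$ and the continuous function $\Xi/2+W$. They give
\[
D\,\mathcal A_{N,n}\to\sup_Q\Big\{\frac12\Xi(Q)+W(Q)+\inf_\Lambda[\mathcal P(\Lambda)-\Lambda\cdot Q]\Big\}=D\,\mathcal A_n,
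\]
where concentration is used again to take expectations.

\subsection*{B. Proof of Lemma \ref{lJ}}

The first three statements in (a) are standard. For the last, $\E(H(\sigma^1)-H(\sigma^2))^2=N(1-q_{12}^2)\le2N(1-q_{12})$. The Sudakov-Fernique inequality gives $\E\max H\le N\sqrt{2/\pi}<0.798N$, and we conclude by concentration. For (b), $H(1_A)$ has variance $Np^2/2$, and there are at most $e^{Np\log(e/p)}$ sets of density $p$. A union bound suffices.

For (c) and (d) we round Gaussian vectors, in the spirit of the spectral bound of \cite{ALR}. Let $\Sigma$ be a correlation matrix with $\sum_{ij}\Sigma_{ij}^2=O(N)$. Given $J$, let $\xi\sim\mathcal N(0,\Sigma)$ and $A=\{i\in U:\xi_i>\theta\}$. Let $\varphi$ and $f$ be the standard Gaussian density and upper tail at $\theta$. By the Hermite expansion, for $i,j\in U$ the events $\{i\in A\}$ and $\{j\in A\}$ have covariance $\varphi^2\Sigma_{ij}+O(\Sigma_{ij}^2)$. Since $\max|J_{ij}|=o(1)$,
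\begin{equation}\label{round}
\E_\xi H(1_A)=f^2H(1_U)+\frac{\varphi^2}2\sum_{i,j\in U}J_{ij}\Sigma_{ij}+o(N).
\end{equation}

For (c), let $U$ be the set of all sites. Let $\Pi$ project on the top $\lfloor\gamma N\rfloor$ eigenvectors of $J$, with $\gamma$ small and fixed. By rotation invariance $\Pi_{ii}\to\gamma$ uniformly in $i$. Normalize $\Pi$ to a correlation matrix $\Sigma$. By the semicircle law, $\sum_{ij}J_{ij}\Sigma_{ij}\ge(2-o_\gamma(1))N$.

Take $\theta=0.6$, so that $\varphi>0.3332$, $1/4<f<0.2743$ and $2\varphi^2/f>0.8094$. Give the law of $A$ weight $\varepsilon/f$, and put the remaining weight on $A=\emptyset$. This mixture has mean $y\one$. By (\ref{flip}) and (\ref{round}), its energy is at least $2\varepsilon N(2\varphi^2/f-o_\gamma(1))-o(N)$. This proves (c).

For (d), take $\Sigma=I+(J-\operatorname{diag}J)/4$. Uniformly in $U$ we have $\sum_{i,j\in U}J_{ij}^2=|U|^2/N+o(N)$, because deviations of order $N$ have probability $e^{-cN^2}$. So (\ref{round}) is at least
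\[
N\big(\varphi^2\delta^2/8-3f^2/2\big)-o(N).
\]
The bracket is positive for large $\theta$, since $\varphi/f\to\infty$. \qed

\subsection*{C. Proof of Lemma \ref{ltap}}

We work conditionally on $\mathcal F$. Let $\pi$ be the product measure with mean $\mathbf y$. Put $\Delta=\sigma-\mathbf y$ and $\chi=1-|\mathbf y|^2/N$, and let $\Pi$ project on $\{e_0,\dots,e_l\}^\perp$. Let $\mathcal T$ be the set on which
\[
|\Delta-\Pi\Delta|\le N^{1/4},\quad
\big||\Delta|^2-N\chi\big|\le N^{3/4},\quad
\Big|\log\pi(\sigma)+\sum_i\cS(y_i)\Big|\le N^{3/4}.
\]
By Chebyshev's inequality $\pi(\mathcal T)\to1$. Define
\[
\nu=\frac1{Z'}\,1_{\mathcal T}\,e^{\sqrt tH(\Pi\Delta)}\pi,
\]
where $Z'$ is the normalization. The process $H(\Pi\Delta)$ is centered Gaussian with covariance $(\Pi\Delta\cdot\Delta')^2/(2N)$. Hence $\E Z'=e^{Nt\chi^2/4+o(N)}$.

By the Kearns-Saul inequality \cite{KS,BK}, a centered spin of mean $y_i$ is subgaussian with variance parameter $k(y_i)$. So for fixed $\sigma\in\mathcal T$ and $\sigma'\sim\pi$, the variable $\Pi\Delta\cdot\Delta'$ is subgaussian with parameter at most $N(\chi+o(1))\max_ik(y_i)$. By (\ref{window}), for small $\delta_0$ and $\gamma>0$ the product $(t+2\gamma)\chi\max_ik(y_i)$ stays bounded away from one. It follows that
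\[
\E\Big[Z'^2\,\nu^{\otimes2}\big(e^{\gamma(\Pi\Delta\cdot\Delta')^2/N}\big)\Big]\le e^{Nt\chi^2/2+o(N)} .
\]

The Paley-Zygmund inequality and Gaussian concentration now give $\log Z'=Nt\chi^2/4+o(N)$ in probability. The same display, with Markov's and Jensen's inequalities, gives $\nu^{\otimes2}((\Pi\Delta\cdot\Delta')^2)=o(N^2)$. Therefore $|\nu(\Pi\Delta)|^2=o(N)$, and so $|\nu(\Delta)|=o(\sqrt N)$.

Finally, on $\mathcal T$ we have $H(\sigma)=H(\mathbf y)+J\mathbf y\cdot\Delta+H(\Pi\Delta)+o(N)$, while
\[
\Ent(\nu)=\sum_i\cS(y_i)-\sqrt t\,\nu(H(\Pi\Delta))+\log Z'+o(N).
\]
Combining the two proves the lemma. \qed

\end{document}
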